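# Panel Data with Heterogeneous Long-Run Dynamics: Minimax Rates and the Limits of the Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okui and Yanagi (2019) estimate, without a model, the cross-sectional distribution of a unit's autocovariance or autocorrelation at a fixed lag. We determine how far their analysis extends to the sums of these quantities over all lags. We assume independent units whose series are stationary, have uniformly sub-exponential tails and variances bounded away from zero, and have maximal correlations of order $m^{-p}$ at distance $m$, with $p>1$. The target distribution function has Hölder smoothness $s>1$. When $N\asymp T^\kappa$, root-$N$ estimation is possible if $\kappa$ is below $2ps/\max\{p+s,2p+1\}$ and impossible if it is above. For averages of uniformly bounded unit-level statistics, the threshold is the strictly smaller number $2ps/(2p+s)$. This class contains every fixed-order split-panel jackknife of an empirical distribution function. When $N$ grows at most polynomially in $T$, we also obtain the pointwise minimax rate, up to an arbitrarily small power of $T$ in one of its four terms. The lower bounds use Gaussian moving averages. The upper bounds use an estimator that combines many lag windows and is tuned with knowledge of the class.

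## 1 Introduction

The lasting effect of a shock can differ greatly across goods, firms, or workers. Okui and Yanagi (2019), henceforth OY, describe such differences without specifying a model. They compute a sample autocovariance or autocorrelation for each of $N$ units observed over $T$ periods and prove a functional central limit theorem (CLT) for its empirical distribution when $N^{3+\epsilon}/T^4\to0$. To reduce bias, they use the split-panel jackknife.

Their results concern fixed lags. Without a model, however, no finite set of lags determines long-run behavior. The usual summaries of that behavior are the long-run variance and the sum of all autocorrelations. This paper asks how far OY's theorem and their method extend to these two quantities.

We assume that the series are stationary, with uniformly sub-exponential tails, variances bounded away from zero, and maximal correlations of order $m^{-p}$, $p>1$. The cumulative distribution function (CDF) of interest has Hölder smoothness $s>1$. We obtain three findings under these conditions.

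First, the method has limits that no choice of first-step estimator removes. The empirical CDF of any unit-level estimator has worst-case bias at least of order $T^{-p/(p+1)}$. Any average of uniformly bounded unit-level statistics, and hence any fixed-order jackknife of an empirical CDF, has worst-case bias at least of order $T^{-ps/(2p+s)}$.

Second, when $N$ is at most polynomial in $T$, the minimax error over all estimators of the CDF at a point is of order
$$
N^{-1/2}+(NT)^{-ps/(2ps+p+s)}+T^{-p}+T^{-ps/(2p+1)},
$$
up to an arbitrarily small power of $T$ in the last term.

Third, for $N\asymp T^\kappa$ we find the exact thresholds for root-$N$ estimation:
$$
\kappa^{b}=\frac{2ps}{2p+s}\quad\text{for bounded averages},\qquad
\kappa^*=\frac{2ps}{\max\{p+s,\,2p+1\}}\quad\text{for all estimators}. \tag{1}
$$
Below each threshold, a suitably tuned estimator in the class satisfies the same functional CLT as in OY. Above it, every estimator in the class fails under some fixed Gaussian design. We always have $\kappa^b<\kappa^*$, so the jackknife needs polynomially longer panels than necessary.

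Table 1 gives the exponents for $s=3$, the smoothness that OY assume. Panels with $N\asymp T^2$ can be handled once $p>3/2$. They are beyond any fixed-order jackknife when $p<3$, and beyond the uncorrected estimator for every $p$.

*Table 1. Limits on $\kappa$ for root-$N$ estimation when $s=3$.*

| $p$ | Empirical CDF (at most) | Bounded averages | All estimators |
|---|---|---|---|
| 3/2 | 6/5 | 3/2 | 2 |
| 2 | 4/3 | 12/7 | 12/5 |
| 3 | 3/2 | 2 | 18/7 |
| 5 | 5/3 | 30/13 | 30/11 |

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 define the targets and the estimators, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related studies

The closest studies concern distributions of quantities that can be estimated at rate $T^{-1/2}$ for each unit. Besides OY, Okui and Yanagi (2020) consider kernel smoothing. Jochmans and Weidner (2024) derive and correct the bias of the empirical CDF in a location–scale setting, where the jackknife of Dhaene and Jochmans (2015) is effective. Galvao, Hounyo, and Lin (2026) study quantiles of a fixed array of coefficients. The preprint *Replication Counts for Estimating a Distribution of Means* obtains minimax rates with conditionally independent measurements. Our unit-level quantity is instead nonparametric: reducing its truncation bias increases its noise, and that noise in turn biases the estimated CDF.

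Long-run variances appear in the panel analyses of Phillips and Moon (1999), who study their averages, and Okui (2010), who assumes homogeneous dynamics. For functional data, Cai and Yuan (2011) find a transition between parametric and nonparametric rates for the population mean. We are not aware of earlier minimax results for the cross-sectional distribution of long-run variances.

Several of our tools are borrowed. Perturbing a spectrum near one frequency is the classical route to lower bounds for a single series (Samarov, 1977). We combine it with moment matching, as in Lepski, Nemirovski, and Spokoiny (1999). Our estimator starts from the sample-split Taylor expansion of Koltchinskii and Li (2023). We telescope over bandwidths as in multilevel Monte Carlo (Giles, 2008) and truncate the resulting products in the manner of Smolyak (1963). Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) use a related truncation for higher-order influence functions.

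## 3 Settings

We adopt the framework of OY. Each unit draws an unobserved effect $\alpha_i$ and then a stationary series whose law depends on $\alpha_i$. We observe $y_i=(y_{i1},\dots,y_{iT})$ for $i=1,\dots,N$. Writing "$\mid i$" for conditioning on $\alpha_i$, let
$$
\mu_i=E(y_{it}\mid i),\qquad w_{it}=y_{it}-\mu_i,\qquad \gamma_{k,i}=E(w_{it}w_{i,t+|k|}\mid i).
$$
The long-run variance and the sum of autocorrelations are
$$
\Omega_i=\sum_{k=-\infty}^\infty\gamma_{k,i},\qquad V_i=\Omega_i/\gamma_{0,i}.
$$
Throughout, $\xi_i$ stands for either $\Omega_i$ or $V_i$, and $F(x)=\Pr(\xi_i\le x)$. Our lower bounds concern $F(1)$. For $V_i$, this is the share of units that are no more persistent than white noise.

The following family underlies all of the lower bounds.

**Example 1.** Take an integer $m\ge1$ and numbers $|u|\le1/4$ and $0\le v\le m^{-p}/4$, where $p>1$. Let $\mathcal L_{u,v}$ be the law of the centered stationary Gaussian series with
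$$
\gamma_0=1,\qquad\gamma_1=u/2,\qquad\gamma_k=v/(2m)\quad(m<k\le2m),
$$
and zero autocovariance at all other positive lags. Its spectral density, multiplied by $2\pi$, lies in $[1/2,3/2]$. It is therefore a well-defined moving average of order at most $2m$, and $\Omega=V=1+u+v$. The component $u$ is easy to measure, whereas $v$ is spread thinly over distant lags.

## 4 Procedures

The direct analog of OY's estimator is $N^{-1}\sum_i\mathbf 1(\hat\xi_i\le x)$, where $\hat\xi_i$ is a function of $y_i$. More generally, we call an estimator a *bounded average* if it has the form
$$
\frac1N\sum_{i=1}^NU_{N,T}(y_i;x),\qquad |U_{N,T}|\le B,
$$
with $B$ independent of $N$ and $T$. The half-panel jackknife of an empirical CDF is a bounded average with $B=2$. So is a jackknife of any fixed order, with or without kernel smoothing, whatever unit-level estimators it uses on the subpanels.

We now construct an estimator whose summands need not be bounded. It depends on the constants $p$, $s$, and $M$ of Section 5.1, on integers $J\ge1$ and $L\ge0$, and on a bandwidth $h\in(0,1]$.

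**Step 1: segment estimates.** Let $\theta_i=(\Omega_i,\gamma_{0,i})$ and $n=\lfloor T/(2J+1)\rfloor$. For $b=0,\dots,J$, segment $b$ consists of periods $2bn+1,\dots,(2b+1)n$. Given $m\le n/3$, divide a segment into $\lfloor n/(3m)\rfloor$ consecutive groups of $3m$ observations. Label the observations of a group $y_1,\dots,y_{3m}$, and let $Y_1,Y_2,Y_3$ be the sums over its three blocks of length $m$. Define $\hat\theta_{ib}(m)$ as the average over groups of
$$
\left(\frac{3(Y_1-Y_3)^2-2(Y_1-Y_2)^2}{2m},\ \ \frac1{2m}\sum_{t=1}^m(y_t-y_{t+m})^2\right). \tag{2}
$$
This statistic does not depend on $\mu_i$. Its first coordinate acts as a flat-top lag window in the sense of Politis and Romano (1995).

**Step 2: increments.** Let $m_0=\lceil T^{1/(2p+1)}\rceil$ and $m_\ell=2^\ell m_0$, and require $m_L\le n/3$. The pilot estimate is $\tilde\theta_i=\hat\theta_{i0}(m_0)$. For $1\le b\le J$, put
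$$
D_{ib0}=\hat\theta_{ib}(m_0)-\tilde\theta_i,\qquad D_{ib\ell}=\hat\theta_{ib}(m_\ell)-\hat\theta_{ib}(m_{\ell-1})\quad(1\le\ell\le L).
$$

**Step 3: aggregation.** Our assumptions confine $\theta_i$ to a known compact subset of $\mathbb R\times(0,\infty)$. Fix a smooth, compactly supported function $\phi$ with $\phi(\theta_i)=\xi_i$ on that set. Let $K$ be smooth and supported in $[-1,1]$, with $\int K=1$ and $\int z^kK(z)dz=0$ for integers $1\le k<s$. Set
$$
G(z)=\int_{-\infty}^zK,\qquad g_x(\theta)=G\big((x-\phi(\theta))/h\big).
$$
The estimator is $\hat F(x)=N^{-1}\sum_iU_i(x)$, where
$$
U_i(x)=g_x(\tilde\theta_i)+\sum_{j=1}^J\frac1{j!}\sum_{\substack{\ell_1,\dots,\ell_j\ge0\\ \ell_1+\dots+\ell_j\le L}}\nabla^jg_x(\tilde\theta_i)\big[D_{i1\ell_1},\dots,D_{ij\ell_j}\big]. \tag{3}
$$
Here $\nabla^jg_x$ is the $j$th derivative, viewed as a $j$-linear form.

Formula (3) estimates the Taylor expansion of $g_x(\theta_i)$ around the pilot. The restriction $\ell_1+\dots+\ell_j\le L$ prevents several noisy long-window increments from being multiplied together. As a result, the higher-order terms obey the same variance bound as the linear term.

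## 5 Asymptotic analysis for the distribution estimators

### 5.1 Assumptions

Fix $p>1$, $s>1$, and $M<\infty$. Let $\varrho(m\mid i)$ be the supremum, over $k$, of the conditional correlations between square-integrable functions of $\{y_{it}\}_{t\le k}$ and of $\{y_{it}\}_{t\ge k+m}$. With $d=\lceil s\rceil-1$, define
$$
[F]_s=\sup_{x\ne x'}\frac{|F^{(d)}(x)-F^{(d)}(x')|}{|x-x'|^{s-d}}.
$$

**Assumption 1.** The pairs $(\alpha_i,\{y_{it}\}_{t\ge1})$ are i.i.d. across $i$. Given $\alpha_i$, the series is strictly stationary.

**Assumption 2.** Almost surely, (a) $\varrho(m\mid i)\le Mm^{-p}$ for all $m\ge1$; (b) $E(|w_{it}|^q\mid i)\le(Mq)^q$ for all $q\ge2$; and (c) $\gamma_{0,i}\ge1/M$.

**Assumption 3.** The CDF $F$ has a density bounded by $M$, and $[F]_s\le M$.

Let $\mathcal P$ be the class of data-generating processes (DGPs) satisfying Assumptions 1–3. Let $\mathcal P_G\subset\mathcal P$ contain those in which every unit follows a Gaussian moving average with mean zero and variance one, whose order may vary across units. We take $M\ge M_0(p,s)$, a constant large enough for $\mathcal P$ to contain the examples in the Appendix.

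Assumption 2 uses a stronger notion of mixing and more moments than OY. It implies their mixing condition for every $r_m<2p$, as well as their moment condition. Thus, for $p>4$, our examples meet the mixing and moment requirements that they impose for autocovariances. Unlike OY, we do not assume that any estimated quantity has a smooth distribution.

### 5.2 Lower bounds for the empirical distribution and the jackknife

**Theorem 1.** *There is $c>0$, depending only on $p$ and $s$, such that the following hold for every $T$.*

*(a) For every real measurable function $\hat\xi_i$ of $y_i$,*
$$
\sup_{\mathcal P_G}\sup_x|\Pr(\hat\xi_i\le x)-F(x)|\ge c\,T^{-p/(p+1)}.
$$

*(b) For every $B\ge1$ and every measurable $U:\mathbb R^T\to[-B,B]$,*
$$
\sup_{\mathcal P_G}|E\,U(y_i)-F(1)|\ge c\,(B^2T)^{-ps/(2p+s)}.
$$

By part (a), an empirical CDF can have uniformly negligible bias only if $N=o(T^{2p/(p+1)})$. This holds for lag windows, autoregressive sieves, and any other rule applied unit by unit.

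For part (b), we alter the distant-lag component $v$ among the few units whose $\xi_i$ is close to one. The target moves by an amount of order $v$. The law of $y_i$ moves by less in total variation, so the mean of a bounded statistic cannot follow the target.

### 5.3 Minimax rates

Define
$$
\beta=\frac{ps}{2ps+p+s},\qquad\lambda=\frac{ps}{2p+1},\qquad r_{N,T}=N^{-1/2}+(NT)^{-\beta}+T^{-p}.
$$
Below, $\tilde F$ ranges over all measurable functions of the panel.

**Theorem 2.** *There is $c>0$, depending only on $p$ and $s$, such that for all $N$ and $T$,*
$$
\inf_{\tilde F}\sup_{\mathcal P_G}\Pr\big(|\tilde F-F(1)|\ge c\,r_{N,T}\big)\ge1/4 .
$$
*For every $\eta>0$ and $\bar\kappa>0$, there is $c'>0$ such that the same inequality holds with $c'T^{-\lambda-\eta}$ in place of $c\,r_{N,T}$, for all large $T$ and all $N\le T^{\bar\kappa}$.*

**Theorem 3.** *For every $\eta\in(0,\lambda)$, there are $C$ and $T_0$, depending only on $(p,s,M,\eta)$, and a choice of $(J,L,h)$ such that for all $N$ and all $T\ge T_0$,*
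$$
\sup_{\mathcal P}\sup_x\big\{E(\hat F(x)-F(x))^2\big\}^{1/2}\le C\big(r_{N,T}+T^{-\lambda+\eta}\big).
$$

The four terms have different sources.

- The term $N^{-1/2}$ comes from sampling the units.
- The term $(NT)^{-\beta}$ is the cost of learning the average distant-lag component among units near the evaluation point.
- The term $T^{-p}$ comes from lags beyond the sample. It is a failure of identification and remains when $N$ is infinite.
- The term $T^{-\lambda}$ reflects the accuracy $T^{-p/(2p+1)}$ attainable for a single unit. Polynomially many units cannot resolve $F$ on a polynomially finer scale.

If $s>2p+1$, then $\lambda>p$ and the last term can be dropped. In that case $r_{N,T}$ is the minimax rate up to constants, with no restriction on $N$.

### 5.4 Functional central limit theorem

Let $\mathbb F_N^\xi$ be the infeasible empirical CDF of $\xi_1,\dots,\xi_N$, and recall $\kappa^b$ and $\kappa^*$ from (1).

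**Theorem 4.** *Let $T\to\infty$ with $N\asymp T^\kappa$ for some $\kappa>0$.*

*(a) If $\kappa<\kappa^*$, then $(J,L,h)$ can be chosen so that*
$$
\sqrt N\sup_x|\hat F(x)-\mathbb F_N^\xi(x)|\stackrel p\longrightarrow0
$$
*uniformly over $\mathcal P$. Hence, under every DGP in $\mathcal P$, $\sqrt N(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to the centered Gaussian process with covariance $F(x\wedge x')-F(x)F(x')$.*

*(b) If $\kappa>\kappa^*$, then for every sequence of estimators $\tilde F$ there is a DGP in $\mathcal P_G$, not depending on the sample size, under which $\sqrt N(\tilde F-F(1))$ is not bounded in probability.*

*(c) If $\kappa<\kappa^b$, some bounded average satisfies the conclusion of (a). If $\kappa>\kappa^b$, the conclusion of (b) applies to every bounded average.*

The limit in part (a) is the one that OY obtain at fixed lags. In particular, Kolmogorov's critical values give uniform confidence bands for $F$. Parts (b) and (c) exclude even pointwise asymptotic results of the kind that OY state.

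**Remark 1.** The threshold $\kappa^*$ changes form at $s=p+1$. For $s>p+1$, the binding term is $(NT)^{-\beta}$. For $s<p+1$, it is $T^{-\lambda}$. We make no claim at $\kappa=\kappa^*$, or for bounded averages at $\kappa=\kappa^b$.

## 6 Conclusion

Under Assumptions 1–3, model-free root-$N$ inference extends from fixed lags to long-run variances and sums of autocorrelations when $N\asymp T^\kappa$ with $\kappa<\kappa^*$. It cannot be extended to $\kappa>\kappa^*$. Fixed-order jackknife corrections of an empirical CDF fail beyond the smaller exponent $\kappa^b$, whatever first step is used. Between the two exponents, an estimator that averages over units must allow their contributions to be unbounded.

**Future work.** Our estimator is designed to show that the lower bounds are sharp. It uses known $(p,s,M)$ and may need many segments, and we have not studied its finite-sample behavior. Data-driven tuning, the removal of the factor $T^\eta$, and the rates under strong mixing alone remain open.

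## A Appendix: Proofs and technical lemmas

The constants $c,C>0$ may change from line to line. They may depend on $p,s,M$, on fixed orders and exponents, and on the functions fixed in the constructions. They never depend on $N$, $T$, $x$, or the DGP.

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

(a) Let $m=\lceil T^{1/(p+1)}\rceil$ and $\delta=m^{-p}/4$. Let $\pi$ be a smooth even density supported in $[-1/4,1/4]$. Consider three DGPs in $\mathcal P_G$ based on Example 1:

- $P_1$: $u$ has density $\pi$, and $v=0$.
- $P_2$: $u$ has density $(1+u)\pi(u)$, and $v=0$.
- $P_3$: $u$ has density $\pi$, and $v=\delta$.

Let $e$ be the largest value of $\sup_x|\Pr(\hat\xi_i\le x)-F(x)|$ among them, and let $Z$ be $\hat\xi_i-1$ clipped to $[-1,1]$. Since $|u+v|<1$, integration by parts gives
$$
|E_jZ^k-E_j(u+v)^k|\le e\int_{-1}^1k|x|^{k-1}dx=2e\qquad(k=1,2;\ j=1,2,3).
$$
Because $E_2(Z-u)=E_1[(1+u)(Z-u)]$, we have $|E_1[u(Z-u)]|\le4e$. Therefore
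$$
E_1(Z-u)^2=E_1(Z^2-u^2)-2E_1[u(Z-u)]\le10e .
$$
As $\delta^2T/m\le1/16$, Lemma 1 with $Q=1$ gives $\int(f_{u,\delta}-f_{u,0})^2/f_{u,0}\le8\delta^2T/m$. By the Cauchy–Schwarz inequality,
$$
\delta-4e\le E_3(Z-u)-E_1(Z-u)\le\delta\sqrt{80eT/m}.
$$
Thus $e\ge\min\{\delta/8,\ m/(320T)\}\ge cT^{-p/(p+1)}$.

(b) Define $\varepsilon$ by $36B^2T\varepsilon^{1/p+2/s}=1$. Since $s>1$, we have $T\varepsilon^{2+1/p}\le1$. For the pair in Lemma 2(a), the $L^1$ bound gives $|E_1U-E_0U|\le\Delta/2$, while the targets differ by $\Delta=c_0\varepsilon/8$. The two biases therefore differ by at least $\Delta/2$, so one of them has absolute value at least $\Delta/4$. ∎

#### A.1.2 Proof of Theorem 2

Suppose that a pair $(P_0,P_1)$ has $\chi^2\le1/(2N)$ and target difference $\Delta$, in the notation of Lemma 2. The $\chi^2$ divergence between the laws of the whole panel is at most $e^{1/2}-1<1$, so their total variation distance is at most $1/2$. Every estimator then satisfies
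$$
\frac12\sum_{\omega=0}^1P_\omega\big(|\tilde F-F_\omega(1)|\ge\Delta/2\big)\ge\frac14. \tag{4}
$$
It suffices to give such a pair for each term.

*The term $N^{-1/2}$.* Use Lemma 2(b) with $Q=0$, $h=1/8$, and $A=8^{1-s}N^{-1/2}$.

*The term $T^{-p}$.* Use Lemma 2(a) with $\varepsilon=T^{-p}$, for which $\chi^2=0$.

*The term $(NT)^{-\beta}$.* Let $\varepsilon=(NT)^{-\beta}$, so that $NT\varepsilon^{2+1/p+1/s}=1$. We may assume $\varepsilon\ge N^{-1/2}$, since otherwise the first term is larger. Then $T\varepsilon^{2+1/p}=1/(N\varepsilon^{1/s})\le1$, and Lemma 2(a) gives $\chi^2\le c_0^2/N\le1/(2N)$.

*The term $T^{-\lambda-\eta}$.* Use Lemma 2(b) with $h=T^{-(\lambda+\eta)/s}$, $A=h^{s-1}$, and a fixed $Q>s\bar\kappa/(2\eta)$. Then $Th^{2+1/p}\le T^{-2\eta/s}$, so $\chi^2=o(T^{-\bar\kappa})$, while $\Delta=2^{-Q-3}T^{-\lambda-\eta}$. ∎

#### A.1.3 Proof of Theorem 3

We first give a tuning rule for any accuracy $\varepsilon$ satisfying
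$$
\max\{T^{-p},T^{-\lambda+\eta}\}\le\varepsilon\le1. \tag{5}
$$
Set $a=\eta/s$, $J=\lceil s/(2a)\rceil$, and $h=\varepsilon^{1/s}$. Let $L$ be the largest nonnegative integer with $m_L\le\min\{n/3,\varepsilon^{-1/p}\}$, or zero if there is none. For large $T$ we have $m_0\le n/3$, and the conditions of Lemma 5 hold.

Since $2m_L>\min\{n/3,\varepsilon^{-1/p}\}$, we have $m_L^{-p}\le C\varepsilon$. Also, either $m_L\le\varepsilon^{-1/p}$ or $m_L=m_0$. With $h_0=T^{-p/(2p+1)}$ and $\nu^2=m_L/T$, Lemma 5(a) and these facts give
$$
\sup_x|E\hat F(x)-F(x)|\le C\varepsilon,\qquad\nu^2\le\max\{\varepsilon^{-1/p}/T,\ 2h_0^2\}. \tag{6}
$$
Because $g_x$ is bounded and $h_0\le h\le1$, Lemma 5(b) yields
$$
\operatorname{var}\hat F(x)\le\frac CN\Big(1+\frac{\nu^2}h\Big)\le C\Big(\frac1N+\frac{\varepsilon^{-1/p-1/s}}{NT}\Big).
$$
Now take $\varepsilon=\max\{(NT)^{-\beta},T^{-p},T^{-\lambda+\eta}\}$. The last fraction is then at most $\varepsilon^2$. ∎

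#### A.1.4 Proof of Theorem 4

(a) Choose $\kappa'$ with $\kappa<\kappa'<\min\{\kappa^*,2\kappa\}$, and set $\varepsilon=T^{-\kappa'/2}$. Since $\kappa'<2p$ and $\kappa'<2\lambda$, condition (5) holds for some $\eta>0$. We use the corresponding tuning rule. By (6), the bias is $o(N^{-1/2})$ uniformly in $x$. Since $\kappa'<2ps/(p+s)$, (6) also gives $\sigma^2:=\nu^2/h\le CT^{-c}$. Moreover, $Nh\ge1$ for large $T$.

Let $R_i(x)=U_i(x)-g_x(\theta_i)$ and $Z(x)=N^{-1/2}\sum_i\{R_i(x)-ER_i(x)\}$. Rosenthal's (1970) inequality states that, for i.i.d. centered $X_i$ and $q\ge2$,
$$
E\Big|N^{-1/2}\sum_iX_i\Big|^q\le C_q\big\{(EX_1^2)^{q/2}+N^{1-q/2}E|X_1|^q\big\}.
$$
Together with Lemma 5(b), it implies
$$
E|Z(x)|^q+E|hZ'(x)|^q\le C\sigma^q\{1+(Nh)^{1-q/2}\}\le C\sigma^q .
$$
The function $Z$ is continuously differentiable and vanishes for $|x|>\|\phi\|_\infty+1$. Hölder's inequality therefore gives
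$$
E\sup_x|Z(x)|^q\le q\int E\big(|Z(x)|^{q-1}|Z'(x)|\big)dx\le C\sigma^q/h, \tag{7}
$$
which tends to zero when $q$ is large enough.

With $\mathbb G_N=\sqrt N(\mathbb F_N^\xi-F)$, we have
$$
\sqrt N(\hat F(x)-F(x))=\int K(z)\mathbb G_N(x-hz)dz+Z(x)+\sqrt N(E\hat F(x)-F(x)).
$$
The process $\mathbb G_N$ is a uniform empirical process composed with $F$, and $F$ is $M$-Lipschitz. Asymptotic equicontinuity of the uniform empirical process shows that the integral equals $\mathbb G_N(x)+o_p(1)$, uniformly in $x$ and over $\mathcal P$. Donsker's theorem completes the proof.

(b) Either $\kappa>2ps/(p+s)$ or $\kappa>2\lambda$. In the first case, take the pair for $(NT)^{-\beta}$ from the proof of Theorem 2. In the second, take the pair for $T^{-\lambda-\eta}$ with $\eta$ small. For large $T$, the pair has $\chi^2\le1/(2N)$, and $\sqrt N\Delta\to\infty$. Select a subsequence $(N_k,T_k)$, $k\ge1$, with pairs $(P_{k,0},P_{k,1})$ satisfying $\sqrt{N_k}\Delta_k\ge4^k$.

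For $\omega\in\{0,1\}^{\mathbb N}$, define $P^\omega$ as follows. Each unit independently selects $k$ with probability $2^{-k}$ and is then drawn from $P_{k,\omega_k}$. Assumption 2 holds unit by unit. The component distributions are all supported in $[1/2,3/2]$, so their CDFs have uniformly bounded derivatives up to order $\lceil s\rceil-1$. Termwise differentiation then verifies Assumption 3. Hence $P^\omega\in\mathcal P_G$.

Changing $\omega_k$ from 0 to 1 moves $F(1)$ by $2^{-k}\Delta_k$. At $T=T_k$, the $\chi^2$ divergence between the two resulting laws of $y_i$ is at most $2^{-k}/(2N_k)$. Let the $\omega_k$ be independent fair coins. By (4), the probability
$$
P^\omega\big(\sqrt{N_k}\,|\tilde F-F(1)|\ge2^{k-1}\big)
$$
has average at least $1/4$ over $\omega$, for each $k$. By the reverse Fatou lemma, its limit superior in $k$ is at least $1/4$ for some $\omega$.

(c) If $\kappa<\kappa^b$, take $\kappa'<\kappa^b$ in the proof of (a). Then (6) gives $\nu/h\le CT^{-c}$. The argument in (7), applied to $R_i$, gives $E\sup_x|R_i(x)|^q\le C(\nu/h)^q$. For large $q$, it follows that
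$$
\Pr\Big(\max_i\sup_x|R_i(x)|>1\Big)\le CN(\nu/h)^q\to0.
$$
Clipping each $U_i(x)$ at $\pm(\|G\|_\infty+1)$ thus produces a bounded average that equals $\hat F$ with probability tending to one, uniformly over $\mathcal P$.

If $\kappa>\kappa^b$, use the pairs from the proof of Theorem 1(b), for which $\sqrt N\Delta\to\infty$, and form $P^\omega$ as in (b). The bias of an average is linear in the law of a unit. Changing $\omega_k$ therefore changes the bias at $(N_k,T_k)$ by at least $2^{-k-1}\Delta_k$. For each $k$, with probability at least $1/2$ over $\omega$, the absolute bias is then at least $2^{k-2}/\sqrt{N_k}$. For some $\omega$ this occurs infinitely often. Since the variance is at most $B^2/N_k$, the scaled error is not bounded in probability. ∎

### A.2 Technical lemmas

**Lemma 1.** *The laws in Example 1 satisfy Assumption 2 when $M\ge2^p$. Let $f_{u,v}$ be the density of $y_i$ under $\mathcal L_{u,v}$. Let $Q\ge0$ be an integer and $a_k=2^{-Q}\binom Qk$. If $0\le Q\delta\le m^{-p}/4$ and $z:=(Q\delta)^2T/m\le1/2$, then, with $z^0=1$,*
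$$
\int\frac{\big(\sum_{k=0}^Q(-1)^ka_kf_{u,k\delta}\big)^2}{f_{u,0}}\le2z^Q .
$$

*Proof.* The covariance matrix of any finite stretch of the series is $\Sigma_u+v\Psi$. Here $\Sigma_u$ is tridiagonal with eigenvalues at least $3/4$, and $\Psi$ has entries $\mathbf 1(m<|t-t'|\le2m)/(2m)$. The row sums of $\Psi$ are at most one, so its operator norm is at most one.

For jointly Gaussian families, the maximal correlation equals the supremum of the correlations between finite linear combinations (Kolmogorov and Rozanov, 1960). Take two such combinations, with coefficient vectors $b$ and $b'$ whose supports are at distance at least $k\ge2$. Their covariance is $v\,b^\top\Psi b'$, and their variances are at least $|b|^2/2$ and $|b'|^2/2$. Hence $\varrho(k)\le2v\le2^pk^{-p}$ for $2\le k\le2m$, and $\varrho(k)=0$ for $k>2m$. The rest of Assumption 2 is immediate.

For the stretch of length $T$, let $\psi_1,\dots,\psi_T$ be the eigenvalues of $\Sigma_u^{-1/2}\Psi\Sigma_u^{-1/2}$. Then $|\psi_t|\le4/3$ and
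$$
\sum_t\psi_t^2\le\frac{16}9\operatorname{tr}(\Psi^2)\le\frac{16}9\cdot\frac T{2m}\le\frac Tm.
$$
Diagonalizing and evaluating the one-dimensional Gaussian integrals gives
$$
\int\frac{f_{u,v}f_{u,v'}}{f_{u,0}}=\prod_t(1-vv'\psi_t^2)^{-1/2}=\sum_{r\ge0}c_r(vv')^r.
$$
The Taylor coefficients of $(1-x)^{-1/2}$ lie in $[0,1]$, so $0\le c_r\le(\sum_t\psi_t^2)^r\le(T/m)^r$. The integral in the lemma equals
$$
\sum_{r\ge0}c_r\Big(\sum_k(-1)^ka_k(k\delta)^r\Big)^2.
$$
The inner sum is a multiple of a $Q$th finite difference, so it vanishes for $r<Q$. Otherwise its absolute value is at most $(Q\delta)^r$. The total is at most $\sum_{r\ge Q}z^r\le2z^Q$. ∎

For two DGPs $P_0$ and $P_1$ with target CDFs $F_0$ and $F_1$, write $\Delta=F_1(1)-F_0(1)$. Write $\chi^2$ for the $\chi^2$ divergence of the law of $y_i$ under $P_1$ from its law under $P_0$.

**Lemma 2.** *Let $c_0=2^{-p}8^{-s}/4$.*

*(a) For each $\varepsilon\in(0,1]$, there are $P_0,P_1\in\mathcal P_G$ with $\Delta=c_0\varepsilon/8$ and the following properties. If $\varepsilon\le T^{-p}$, then $\chi^2=0$. If $T\varepsilon^{2+1/p}\le1$, then $\chi^2\le c_0^2T\varepsilon^{2+1/p+1/s}$, and the $L^1$ distance between the two densities of $y_i$ is at most $3\Delta(T\varepsilon^{1/p+2/s})^{1/2}$.*

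*(b) Let $Q\ge0$ be an integer, $0<h\le1/(8Q+8)$, and $0<A\le h^{s-1}$. There are $P_0,P_1\in\mathcal P_G$ with $\Delta=2^{-Q-3}Ah$ and the following properties. If $Q=0$, then $\chi^2\le4A^2h$. If $Q\ge1$ and $16Q^3Th^{2+1/p}\le1$, then $\chi^2\le(16Q^3Th^{2+1/p})^Q$.*

*Proof.* Fix a smooth density $\pi$ supported in $[-1/4,1/4]$ with $\pi\ge1$ on $[-1/8,1/8]$, and let $\Pi$ be its CDF. Fix a smooth function $H$ supported in $[-1,1]$ with $|H'|\le1$ and $H(x)=(1+2x)/8$ on $[-1/2,0]$.

Take $h\le1/8$, $A\le1$, and $Q\delta\le m^{-p}/4$. Under $P_\omega$, $\omega\in\{0,1\}$, draw $(u,k)\in\mathbb R\times\{0,\dots,Q\}$ from the density
$$
a_k\big\{\pi(u)+\omega(-1)^kAH'(u/h)\big\},
$$
and then draw the series from $\mathcal L_{u,k\delta}$. This density is nonnegative, and it integrates to one because $\int H'=0$. The target CDF is
$$
F_\omega(1+x)=\sum_ka_k\Big\{\Pi(x-k\delta)+\omega(-1)^kAhH\Big(\frac{x-k\delta}h\Big)\Big\}, \tag{8}
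$$
and its density is at most $\|\pi\|_\infty+1$.

Revealing $u$ can only increase the $\chi^2$ divergence. On $|u|\le h$, the density of $(u,y_i)$ under $P_0$ is at least $2^{-Q}f_{u,0}$. If $z\le1/2$, Lemma 1 therefore gives
$$
\chi^2\le2h\cdot A^2\cdot2^Q\cdot2z^Q=4A^2h(2z)^Q. \tag{9}
$$

(a) Take $Q=1$, $A=1$, $h=\varepsilon^{1/s}/8$, $m=\lceil\varepsilon^{-1/p}\rceil$, and $\delta=c_0\varepsilon$. Then $\delta\le m^{-p}/4$ and $\delta\le h^s/2\le h/2$. The perturbation in (8) is
$$
F_1(1+x)-F_0(1+x)=\frac12\int_0^\delta H'\Big(\frac{x-t}h\Big)dt.
$$
Its seminorm is at most $\delta h^{-s}[H']_s\le[H']_s$, so both DGPs belong to $\mathcal P_G$. At $x=0$ it equals $\delta/8$, which is the stated $\Delta$.

If $\varepsilon\le T^{-p}$, then $m\ge T$. The density $f_{u,v}$ then does not depend on $v$, and the two laws of $y_i$ coincide. In general $z\le c_0^2T\varepsilon^{2+1/p}$, so (9) gives the $\chi^2$ bound. By Lemma 1 and the Cauchy–Schwarz inequality, the $L^1$ distance is at most
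$$
2h\sqrt{2z}\le3h\delta\sqrt{T/m}\le3\Delta(T\varepsilon^{1/p+2/s})^{1/2}.
$$

(b) Take $\delta=h$. Set $m=1$ if $Q=0$, and $m=\lfloor(4Qh)^{-1/p}\rfloor\ge1$ otherwise. The perturbation in (8) has seminorm at most $Ah^{1-s}[H]_s\le[H]_s$. At $x=0$ only the term $k=0$ contributes, which gives $\Delta$. For $Q\ge1$, we have $m\ge(4Qh)^{-1/p}/2$ and hence $z\le8Q^3Th^{2+1/p}$. Both bounds on $\chi^2$ follow from (9). ∎

The next inequality is standard. We include the doubling argument of Ibragimov (1975) to show that the constant is uniform over our class.

**Lemma 3.** *Let $\{X_k\}$ be centered and strictly stationary, with maximal correlations at most $Mm^{-p}$, and let $S_n=X_1+\dots+X_n$. For $q=2,4,8,\dots$, we have $\|S_n\|_q\le C\sqrt n\,\|X_1\|_q$, where $C$ depends only on $(q,p,M)$.*

*Proof.* Normalize $\|X_1\|_q=1$. The case $q=2$ follows from $\sum_m m^{-p}<\infty$. Let $q\ge4$ and assume the result for $q/2$. By treating small and non-small ratios of $|a|$ and $|b|$ separately, we obtain
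$$
|a+b|^q\le\tfrac54(|a|^q+|b|^q)+C_q|ab|^{q/2}.
$$
Fix an integer $d$ with $C_qMd^{-p}\le1/2$, and let $S'=X_{n+d+1}+\dots+X_{2n+d}$. The correlation bound gives
$$
E|S_nS'|^{q/2}\le(E|S_n|^{q/2})^2+Md^{-p}E|S_n|^q.
$$
Hence $E|S_n+S'|^q\le3E|S_n|^q+Cn^{q/2}$. Since $\|S_{2n}-S_n-S'\|_q\le2d$, we have
$$
\|S_{2n}\|_q\le3^{1/4}\|S_n\|_q+C\sqrt n.
$$
Because $3^{1/4}<\sqrt2$, iteration proves the result when $n$ is a power of two. The binary expansion of $n$ and the triangle inequality give the general case. ∎

In the remaining lemmas, $\|\cdot\|_q$ is the $L^q$ norm conditional on $i$. We let $\theta_i(m)$ be the conditional mean of (2), which is defined for every $m\ge1$.

**Lemma 4.** *Under Assumptions 1 and 2, $|\theta_i(m)-\theta_i|\le Cm^{-p}$ for all $m$. For $m\le n/3$ and every $q\ge1$,*
$$
\|\hat\theta_{ib}(m)-\theta_i(m)\|_q\le C_q\sqrt{m/T}.
$$

*Proof.* Let $\sigma_j$ be the conditional autocovariance at lag $j$ of consecutive block sums of length $m$. Then
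$$
\Omega_i=\frac1m\Big(\sigma_0+2\sum_{j\ge1}\sigma_j\Big),\qquad
\theta_i(m)=\Big(\frac{\sigma_0+2\sigma_1-3\sigma_2}m,\ \gamma_{0,i}-\gamma_{m,i}\Big).
$$
We have $\sigma_0\le Cm$, $|\sigma_j|\le M\{(j-1)m\}^{-p}\sigma_0$ for $j\ge2$, and $|\gamma_{m,i}|\le Cm^{-p}$. This proves the first claim.

By Lemma 3 and Assumption 2(b), each conditional moment of (2) is bounded uniformly in $m$. The values of (2) in successive groups form a stationary sequence whose maximal correlation at lag $k$ is at most $\varrho(3m(k-1)+1\mid i)\le Mk^{-p}$. Applying Lemma 3 to each coordinate of that sequence proves the second claim. ∎

**Lemma 5.** *Suppose that Assumptions 1–3 hold. Fix $a>0$ and $J\ge s/(2a)$. Put $h_0=T^{-p/(2p+1)}$ and $\nu=\sqrt{m_L/T}$, and suppose that $T^ah_0\le h\le1$ and $m_L\le n/3$. Let $R_i(x)=U_i(x)-g_x(\theta_i)$. Then, for all $x$:*

*(a) $|EU_i(x)-F(x)|\le C(h^s+m_L^{-p})$.*

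*(b) $E|R_i(x)|^q+E|hR_i'(x)|^q\le C_q\,h(\nu/h)^q$ for every $q\ge1$.*

*Proof.* We condition on the unit and omit the index $i$. Let
$$
\tau=h_0/h\le T^{-a},\qquad W=\mathbf 1(|\xi-x|\le2h)+h.
$$
By Assumption 3, the unconditional moments of $W$ satisfy $EW^q\le C_qh$ for $q\ge1$.

*Localization.* For $j\ge1$, the derivative $\nabla^jg_x$ is bounded by $C_jh^{-j}$ and vanishes where $|\phi-x|>h$. Let $\Gamma_j$ be the supremum of its norm on the line segment from $\theta$ to $\tilde\theta$. If $|\xi-x|>2h$, then $\Gamma_j=0$ unless $|\tilde\theta-\theta|\ge h/\|\nabla\phi\|_\infty$. Lemma 4 gives $\|\tilde\theta-\theta\|_k\le C_kh_0$, so this event has conditional probability at most $C_k\tau^k$ for every $k$. Since $h\ge T^{-1/2}$, taking $k\ge q/(2a)$ yields
$$
\|\Gamma_j\|_q\le Ch^{-j}W. \tag{10}
$$

*Increments.* Define $d_0=\theta(m_0)-\tilde\theta$ and $d_\ell=\theta(m_\ell)-\theta(m_{\ell-1})$ for all $\ell\ge1$. Then $\sum_{\ell\ge0}d_\ell=\theta-\tilde\theta$. For $\ell\le L$, the variable $e_{b\ell}=D_{b\ell}-d_\ell$ has conditional mean zero and depends only on segment $b$. Lemma 4 gives
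$$
\|d_\ell\|_q\le Ch_02^{-p\ell},\qquad\|D_{b\ell}\|_q+\|e_{b\ell}\|_q\le Ch_02^{\ell/2}. \tag{11}
$$

For a multi-index $\boldsymbol\ell=(\ell_1,\dots,\ell_j)$, write $|\boldsymbol\ell|$ for the sum of its entries. At most $(k+1)^{j-1}$ multi-indices have $|\boldsymbol\ell|=k$. Moreover, $(L+1)\tau\le C$ because $L\le\log_2T$. Consequently, for $1\le j\le J$,
$$
\tau^j\sum_{|\boldsymbol\ell|\le L}2^{|\boldsymbol\ell|/2}\le C\tau2^{L/2}\le\frac{C\nu}h,\qquad
\tau^j\sum_{|\boldsymbol\ell|>L}2^{-p|\boldsymbol\ell|}\le C\tau2^{-pL}\le\frac{Cm_L^{-p}}h. \tag{12}
$$

*Proof of (b).* By (10), $\|g_x(\tilde\theta)-g_x(\theta)\|_q\le CW\tau\le CW\nu/h$. By (10), (11), and Hölder's inequality, the summand of (3) indexed by $\boldsymbol\ell$ has norm at most $CW\tau^j2^{|\boldsymbol\ell|/2}$. Thus (12) gives $\|R(x)\|_q\le CW\nu/h$. Raising this to the power $q$ and averaging over units proves the bound for $R$.

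The variable $hR'(x)$ is the same expression with $K$ in place of $G$. The argument used only that the derivatives of $G$ are bounded and supported in $[-1,1]$, so it applies to $hR'(x)$ as well.

*Proof of (a).* Write $\Lambda=\nabla^jg_x(\tilde\theta)$. By multilinearity,
$$
\Lambda[D_{1\ell_1},\dots,D_{j\ell_j}]-\Lambda[d_{\ell_1},\dots,d_{\ell_j}]
=\sum_{b=1}^j\Lambda[D_{1\ell_1},\dots,D_{b-1,\ell_{b-1}},e_{b\ell_b},d_{\ell_{b+1}},\dots,d_{\ell_j}].
$$
The $b$th term is the inner product of $e_{b\ell_b}$ with a function of segments $0,\dots,b-1$. These segments are separated from segment $b$ by $n$ periods. By Assumption 2(a), (10), and (11), the conditional mean of this term is at most $CT^{-p}W\tau^j2^{|\boldsymbol\ell|/2}$ in absolute value. By (12), replacing every $D_{b\ell}$ in (3) by $d_\ell$ changes the conditional mean by at most
$$
CT^{-p}W\nu/h\le CWm_L^{-p}/h,
$$
where we used $m_L\le T$ and $\nu\le1$.

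Next, remove the restriction $|\boldsymbol\ell|\le L$. By (10)–(12), this changes the conditional mean by at most $CWm_L^{-p}/h$ again. The resulting sum converges absolutely and equals the Taylor polynomial
$$
\sum_{j=0}^J\frac1{j!}\nabla^jg_x(\tilde\theta)[\theta-\tilde\theta,\dots,\theta-\tilde\theta].
$$
Its conditional $L^1$ distance from $g_x(\theta)$ is at most $C\tau^{J+1}\le CT^{-s/2}\le Ch^s$.

Averaging over units and using $EW\le Ch$, we obtain
$$
|EU_i(x)-Eg_x(\theta_i)|\le C(m_L^{-p}+h^s).
$$
Finally, $Eg_x(\theta_i)=\int K(z)F(x-hz)dz=F(x)+O(h^s)$, by Assumption 3 and the vanishing moments of $K$. ∎

## References

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* 39, 2330–2355.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82, 991–1030.

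Galvao, A. F., U. Hounyo, and J. Lin (2026). Quantiles of heterogeneous coefficients in observed populations. arXiv:2605.01923.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications* 20, 135–141.

Jochmans, K. and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40, 60–97.

Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5, 204–208.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

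Okui, R. (2010). Asymptotically unbiased estimation of autocovariances and autocorrelations with long panel data. *Econometric Theory* 26, 1263–1304.

Okui, R. and T. Yanagi (2019). Panel data analysis with heterogeneous dynamics. *Journal of Econometrics* 212, 451–475. arXiv:1803.09452.

Okui, R. and T. Yanagi (2020). Kernel estimation for panel data with heterogeneous dynamics. *Econometrics Journal* 23, 156–175.

Phillips, P. C. B. and H. R. Moon (1999). Linear regression limit theory for nonstationary panel data. *Econometrica* 67, 1057–1111.

Politis, D. N. and J. P. Romano (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis* 16, 67–103.

*Replication Counts for Estimating a Distribution of Means.* Preprint, arXiv:2612.50815.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.

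Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8, 273–303.

Samarov, A. M. (1977). Lower bound for the risk of spectral density estimates. *Problems of Information Transmission* 13.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.
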